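# A Polynomial-Time Approximation Scheme for CVaR-based Safety Analysis of Linear Systems with Bounded Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of risk-averse safe sets, which are defined by the minimal Conditional Value-at-Risk (CVaR) of a peak cost. We consider linear dynamics, box-constrained controls, bounded convex piecewise-linear costs, and observed exogenous disturbances that can be simulated given their past. On a finite horizon, the disturbances may be arbitrarily dependent and may enter the system matrices. We compute the optimal CVaR and a policy to within $\varepsilon$ times the peak-to-peak gain of the controls. The running time is polynomial in the dimension, the horizon, the inverse risk level, and the ratio of the cost bound to the gain. The degree of the polynomial is $O(1/\varepsilon)$, and we prove that every simulation-based method needs degree $\Omega(1/\varepsilon)$. For stable time-invariant systems with bounded i.i.d. additive disturbances, the scheme extends to the infinite horizon once one scalar is known: the lowest cost level that can be sustained forever. Approximating that scalar is NP-hard.

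## I. Introduction

Classical stochastic safety analysis asks how likely a control system is to leave a desired region [1]. Risk-averse safety analysis also asks how far the system goes. Chapman, Fauß, and Smith [2] call a state safe if some policy keeps the CVaR of the largest stage cost below a threshold. Wei, Fauß, and Chapman [3] extend this notion to the infinite horizon, using value iteration on a state space augmented by the running maximum.

The obstacle to using these safe sets is computation. The two-tank stormwater example in [3] took 81 hours on 32 cores. That paper closes by asking whether grid-free methods, such as stochastic rollout, could handle the water network of a city. Here, we determine what such methods can achieve for linear systems.

The standard tools have guarantees that are exponential in either the dimension or the horizon. The first holds for gridding and stochastic dual dynamic programming [4], and the second for sparse sampling [5] and dynamic stochastic approximation [6]. Cetin, Chen, and Goldberg [7] and Zhang and Jaillet [8] avoid both dependences for certain *cumulative* objectives. They run a gradient method on the scenario tree and evaluate recursively only the coordinates that are needed. Their error is $\varepsilon T$ on a horizon of length $T$. Such a guarantee tolerates large costs at a few times or in a few scenarios, and those costs determine the CVaR of a peak.

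We adopt the recursive viewpoint of [7], [8] and combine it with a method suited to the maximum norm. Our results concern linear dynamics, box-constrained controls, and bounded convex piecewise-linear costs. The error is measured relative to the largest effect that the controls can have on a monitored quantity.

1. Given a conditional simulator of the disturbances, the finite-horizon problem has a randomized polynomial-time approximation scheme of degree $O(1/\varepsilon)$ (Theorem 1). To our knowledge, no earlier method for this problem is polynomial in both the dimension and the horizon.
2. In dimension $n$, every algorithm needs $n^{\Omega(1/\varepsilon)}$ simulator calls in the worst case (Theorem 2). Hence, the degree is optimal up to a constant factor.
3. For stable time-invariant systems with bounded i.i.d. additive disturbances, the infinite-horizon problem of [3] has such a scheme if the lowest sustainable cost level is given. The control at time $t$ takes time polynomial in $t$. Without this one number, the problem is NP-hard to approximate (Theorem 3).

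Our optimizer builds on Sherman's area convexity [9], in the form developed in [10], [11]. The closest work in technique is that of Cohen and Roghani [12]. They combine area convexity with exact recursive sampling to approximate bipartite matchings locally, using $\Delta^{O(1/\varepsilon)}$ queries in graphs of degree $\Delta$. Recursive sampling for matchings appears earlier in [13], and a $\Delta^{\Omega(1/\varepsilon)}$ lower bound appears in [14]. In our problem, the constraint matrix is signed and random, and a variable may occur in a continuum of constraints that can only be sampled. Also, one simulator call reveals an entire scenario, so the lower bound needs a different construction. We further borrow optimistic updates [15], multilevel Monte Carlo [16], and particle estimates of normalizing constants [17].

Section II gives notation and background, and Section III states the problem. Section IV reformulates it as a linear program. Section V contains the results, Section VI applies them to a tank network, and Section VII concludes.

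## II. Preliminaries

### A. Notation

We write $a^+:=\max\{a,0\}$ and, for a sequence, $\Delta a^k:=a^k-a^{k-1}$. Products, squares, absolute values, and inequalities of vectors and matrices are entrywise. If $\nu$ is a finite measure, then $\nu(\varphi):=\int\varphi\,\mathrm d\nu$ and $|\nu|:=\nu(1)$. The constants in $O(\cdot)$ are absolute. Running time counts simulator calls and operations on real numbers, including exponentials and uniform random draws.

### B. Conditional Value-at-Risk

For an integrable random variable $Y$ and $\alpha\in(0,1]$, we use the representation [18]
$$\mathrm{CVaR}_\alpha(Y):=\inf_{s\in\mathbb R}\Big(s+\tfrac1\alpha E(Y-s)^+\Big).\tag{1}$$
If $0\le Y\le\bar c$, then $s$ may be restricted to $[0,\bar c]$. The CVaR is monotone, translation equivariant, and at least $EY$. If $Y'\ge0$, then (1) gives $\mathrm{CVaR}_\alpha(Y+Y')\le\mathrm{CVaR}_\alpha(Y)+EY'/\alpha$.

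## III. Problem Statement

Let $T\ge1$. The disturbance path $W=(W_0,\dots,W_{T-1})$ has entries in a Borel space. Its law is arbitrary but does not depend on the controls. Let $\mathcal F_t:=\sigma(W_0,\dots,W_{t-1})$. The system is
$$X_{t+1}=A_tX_t+B_tU_t+e_t,\qquad X_0=x,\tag{2}$$
where $(A_t,B_t,e_t)$ is $\mathcal F_{t+1}$-measurable and each coordinate of $U_t$ lies in $[-1,1]$. Other boxes reduce to this one by an affine change of variables.

The stage cost $c_t(x,u)$ is the maximum of zero and finitely many affine functions of $(x,u)$ with $\mathcal F_t$-measurable coefficients. The *dimension* $n$ is a common upper bound on the number of state coordinates, control coordinates, and affine functions per stage.

A *policy* chooses $U_t$ as a Borel function of $W_0,\dots,W_{t-1}$ and a random seed that is independent of $W$. Following [2], [3], we define
$$Y_T:=\max_{0\le t\le T}c_t(X_t,U_t),\qquad V^*_{\alpha,T}(x):=\inf_\pi\mathrm{CVaR}_\alpha^\pi(Y_T).$$
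The *risk-averse safe sets* are $\mathcal S_\alpha^r:=\{x:V^*_{\alpha,T}(x)\le r\}$.

Let $N:=n(T+1)$ and stack the controls into $u\in[-1,1]^N$, padding if necessary. Solving (2) gives
$$Y_T=\max\Big\{0,\ \max_{j\le N}\big(M(W)u+\beta(W)\big)_j\Big\}\tag{3}$$
for a matrix $M$ and a vector $\beta$ that can be computed from the coefficients in polynomial time.

**Assumption 1 (Gain, boundedness, and simulation).** Numbers $0<L\le\bar c$ are given, and the following hold.

1. $\sum_i|M_{ji}(w)|\le L$ for every row $j$ and path $w$.
2. $Y_T\le\bar c$ for all controls and paths.
3. Given $(w_0,\dots,w_{t-1})$, a simulator returns an independent draw of the whole path from its conditional law, together with the system and cost coefficients along that path.

The number $L$ bounds the peak-to-peak gain from the controls to the monitored affine quantities. Throughout, conditional expectations refer to the regular conditional laws that the simulator uses.

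## IV. Linear Programming Approach

### A. A Linear Program on the Scenario Tree

We rescale the costs so that $L=1/2$. As in [3], exchanging two infima gives
$$V^*_{\alpha,T}(x)=\inf_{s\in[0,\bar c]}\Big(s+\tfrac1\alpha V_s(x)\Big),\qquad V_s(x):=\inf_\pi E^\pi(Y_T-s)^+.\tag{4}$$
Since (3) is convex in $u$, Jensen's inequality shows that policies without a seed suffice for $V_s$.

Fix $s\ge0$. Let $Y^0$ be the value of (3) at $u=0$, and let $z^0:=(Y^0-s-\frac12)^+$. For every $u$, we have $|Y_T-Y^0|\le\frac12$, and hence $(Y_T-s)^+\in[z^0,z^0+1]$. We represent this excess by one additional variable. Let $I:=N+1$ and $\xi:=(u,\xi_I)\in[-1,1]^I$, and define
$$z(\xi):=z^0+\tfrac12(1+\xi_I),\qquad G:=\big[\,M\ \ -\tfrac12\mathbf 1\,\big],\qquad b_j:=\max\{-1,\ \beta_j-s-z^0-\tfrac12\}.$$
Since $\beta_j\le Y^0$, it holds that
$$\textstyle\sum_i|G_{ji}|\le1,\qquad -1\le b_j\le0.\tag{5}$$

Let $t(i)$ be the time at which the $i$th control is chosen, and set $t(I):=T$. A *plan* is a $[-1,1]^I$-valued function $\xi$ of $W$ such that each $\xi_i$ is $\mathcal F_{t(i)}$-measurable. It is *feasible* if $G\xi+b\le0$. With $\gamma:=(0,\dots,0,\frac12)$, the quantities $Ez(\xi)$ and $E\gamma^\top\xi$ differ by a constant.

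Every policy without a seed yields a feasible plan with $z(\xi)=(Y_T-s)^+$. Indeed, a row with $b_j=-1$ holds by (5), and any other row states that $(Mu+\beta)_j\le s+z(\xi)$. Conversely, the controls of any plan satisfy, for $\eta\ge0$,
$$(Y_T-s-\eta)^+\le z(\xi)+\sum_j\big((G\xi+b)_j-\eta\big)^+.\tag{6}$$

### B. Outline of Theory

We minimize $E\gamma^\top\xi$ by a primal-dual iteration with $O(\eta^{-1}\log(N/\delta))$ rounds, where $\eta$ and $\delta$ are tolerances. The iterates are functions on the scenario tree, so we evaluate them only on demand. To obtain polynomial time, each round may multiply the cost of an evaluation by only a constant.

We therefore use a constant number of samples for the latest round and geometrically more for the earlier, cheaper rounds. The resulting noise need not be small. However, its variance is bounded by the movement of the iterates (Lemmas 2 and 3), and the convergence proof contains movement terms that absorb it (Lemma 4). The tolerance $\eta$ shifts the threshold $s$, so only $\delta$ is divided by $\alpha$ in (4). This keeps $\alpha$ out of the exponent.

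## V. Theoretical Results

### A. The Approximation Scheme

**Theorem 1 (Approximation scheme).** Let Assumption 1 hold. Let $x$, $\alpha\in(0,1]$, $\varepsilon\in(0,1]$, and $\lambda\in(0,\frac12]$ be given, and define
$$\Theta:=\frac{2nT\bar c}{\alpha\varepsilon L}.$$
A randomized algorithm with running time $\Theta^{O(1/\varepsilon)}\log(1/\lambda)$ returns a number $\hat V$ and a policy $\pi$ such that, with probability at least $1-\lambda$,
$$|\hat V-V^*_{\alpha,T}(x)|\le\varepsilon L,\qquad\mathrm{CVaR}^\pi_\alpha(Y_T)\le V^*_{\alpha,T}(x)+\varepsilon L.$$
Each control of $\pi$ is computed online in time $\Theta^{O(1/\varepsilon)}$.

In particular, with probability at least $1-\lambda$, the test $\hat V\le r-\varepsilon L$ accepts a given state in $\mathcal S_\alpha^{r-2\varepsilon L}$ and rejects a given state outside $\mathcal S_\alpha^r$.

The proof uses three mutually recursive procedures.

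**Algorithm 1 (Recursive rollout).** Let $\theta:=1/256$ and $\omega>0$. Every call uses fresh randomness, and $k\ge1$.

$\mathsf{Weight}(j,w,k)$:

1. For each $l=1,\dots,k-1$, average $16^{k-l}$ independent trials. A trial selects the index $i$ with probability $|G_{ji}(w)|$, and it has value zero with the remaining probability. Having selected $i$, it obtains $(\xi^0,\dots,\xi^l)$ from $\mathsf{Plan}(i,w,l)$ and has the value
$$\begin{cases}\operatorname{sgn}(G_{ji}(w))\,\Delta\xi^l,&l<k-1,\\ 2\operatorname{sgn}(G_{ji}(w))\,\Delta\xi^l-(\xi^l)^2+(\xi^{l-1})^2,&l=k-1.\end{cases}$$
2. Let $\zeta$ be $b_j(w)$ plus the sum of these averages. Return $\exp(\theta\zeta)$.

$\mathsf{Filter}^\pm(i,w,k)$:

1. Simulate $16^kI$ paths given $(w_0,\dots,w_{t(i)-1})$. For each simulated path $w'$ and each row $j$, put mass $\omega(\pm G_{ji}(w'))^+/(16^kI)$ at the point $(j,w')$. Call this measure $\nu_0$. If $\nu_0=0$, return zero.
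2. For $l=1,\dots,k$, draw $16^{k-l+1}$ points independently from $\nu_{l-1}/|\nu_{l-1}|$. At each drawn point $(j,w')$, put mass $16^{-(k-l+1)}|\nu_{l-1}|\cdot\mathsf{Weight}(j,w',l)$. Call this measure $\nu_l$.
3. Return $|\nu_k|$.

$\mathsf{Plan}(i,w,k)$:

1. For $l=1,\dots,k$, call $\mathsf{Filter}^+(i,w,l)$ and $\mathsf{Filter}^-(i,w,l)$. Let $\hat g^l$ be the first output minus the second, and let $\hat d^l$ be their sum.
2. Set $\xi^0:=0$. For $l=1,\dots,k$, let $\xi^l$ be the smallest minimizer over $[-1,1]$ of
$$F_l(\xi):=\xi\sum_{r=1}^l(\gamma_i+\hat g^r)+\hat d^l\xi^2.$$
3. Return $(\xi^0,\dots,\xi^k)$.

Note that $\mathsf{Plan}(i,w,k)$ reads only the disturbances before time $t(i)$. Also, the law of $(\xi^0,\dots,\xi^l)$ is the same for every $k\ge l$.

**Lemma 1 (Running time).** $\mathsf{Plan}(i,w,K)$ runs in time $N^{O(1)}e^{O(K)}$.

*Proof.* Let $P_k$ and $R_k$ be the largest total numbers of calls to $\mathsf{Plan}$ and $\mathsf{Weight}$ generated by $\mathsf{Plan}(\cdot,\cdot,k)$ and $\mathsf{Weight}(\cdot,\cdot,k)$, respectively. Then,
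$$R_k\le1+\sum_{l<k}16^{k-l}P_l,\qquad P_k\le1+2\sum_{r\le k}\sum_{l\le r}16^{r-l+1}R_l.$$
Induction gives $R_k\le1000^{k-1}$ and $P_k\le34\cdot1000^{k-1}$. The remaining work in each call, including its filters, is $N^{O(1)}e^{O(K)}$. ∎

We now define the quantities that the procedures estimate. Let $\hat E$ denote expectation over the randomness of the procedures with the input path fixed. Variances are taken in the same sense. Let $\xi_i^k$, $\hat g_i^k$, and $\hat d_i^k$ come from $\mathsf{Plan}(i,W,K)$, and set $\xi^{-1}:=0$. Define the following $\mathbb R^N$-valued functions of $W$:
$$y^k:=G\,\hat E\xi^k+b,\qquad q^k:=|G|\,\hat E(\xi^k)^2,\qquad\chi^k:=|G|\,\hat E(\Delta\xi^k)^2.$$
By (5) and the Cauchy–Schwarz inequality,
$$|y^k|\le2,\qquad0\le q^k\le1,\qquad|\Delta y^k|\le\sqrt{\chi^k}\le2,\qquad|\Delta q^k|\le2\sqrt{\chi^k}.\tag{7}$$

Let $a_j^k$ and $v_j^k$ be the mean and variance of $\zeta$ in $\mathsf{Weight}(j,W,k)$. The trial means telescope, so
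$$a^k=y^{k-1}+\Delta y^{k-1}-\Delta q^{k-1}.\tag{8}$$
Let $\hat\rho_j^k$ be the output of that call, and let $\rho^k:=\hat E\hat\rho^k$. The *dual weights* are $p_j^0:=\omega$ and $p^k:=p^{k-1}\rho^k$. Finally, define $\langle f,f'\rangle:=E\sum_jf_jf'_j$ and
$$m_k:=\langle p^k,1\rangle,\quad\mathcal M_k:=\langle p^{k-1},\chi^k\rangle,\quad\mathcal P_k:=\langle p^{k-1},(\rho^k-1)^2\rangle,\quad\mathcal V_k:=\langle p^{k-1},v^k\rangle.$$
We write $\mathcal M$, $\mathcal P$, and $\mathcal V$ for the sums over $k=1,\dots,K$. Thus, $\mathcal M$ and $\mathcal P$ measure the total movement of the plan and of the weights.

**Lemma 2 (Analysis of $\mathsf{Weight}$).** It holds that $\mathcal V\le3\mathcal M$, and
$$\theta a^k\le\ln\rho^k\le\theta a^k+\theta^2v^k,\qquad\tfrac12\le\rho^k\le2,\qquad\hat E(\hat\rho^k)^2\le2(\rho^k)^2,\qquad\operatorname{Var}\hat\rho^k\le5\theta^2v^k.$$

*Proof.* A trial at level $l$ has magnitude at most $4|\Delta\xi^l|\le8$. Therefore,
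$$v^k\le16\sum_{l<k}16^{-(k-l)}\chi^l<5.\tag{9}$$
Moreover, $\zeta-a_j^k$ is a sum of independent centered terms of magnitude at most one. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\hat Ee^{\kappa\zeta}\le\exp(\kappa a_j^k+\kappa^2v_j^k)$ for $\kappa\in[0,1]$. Jensen's inequality gives $\rho^k\ge e^{\theta a^k}$, and (7)–(8) give $|a^k|\le5$. The four displayed claims follow by taking $\kappa=\theta$ and $\kappa=2\theta$.

Since $p^{k-1}\le2^{k-l}p^{l-1}$, (9) implies that $\mathcal V_k\le16\sum_{l<k}8^{-(k-l)}\mathcal M_l$. Summing gives $\mathcal V\le\frac{16}7\mathcal M$. ∎

The two filters are independent, so $\hat g_i^k$ and $\hat d_i^k$ have the same variance, which we denote by $\sigma_{i,k}^2$. The next lemma is proved in the Appendix.

**Lemma 3 (Analysis of $\mathsf{Filter}$).** The means of $\hat g_i^k$ and $\hat d_i^k$ are
$$g_i^k:=E\big[(G^\top p^k)_i\mid\mathcal F_{t(i)}\big],\qquad d_i^k:=E\big[(|G|^\top p^k)_i\mid\mathcal F_{t(i)}\big].$$
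With the convention $0/0=0$,
$$\mathcal N:=\sum_{k=1}^KE\sum_i\frac{\sigma_{i,k}^2}{d_i^k}\le m_0+\mathcal P+3\theta^2\mathcal V.$$

**Lemma 4 (Convergence).** Let $\eta\in(0,\frac12]$ and $\delta\in(0,1]$. Set $\omega:=\delta/N$ and $K:=\lceil256\,\eta^{-1}\ln(2N/\delta)\rceil$. For every feasible plan $\xi^\circ$, the plan $\bar\xi:=\frac1K\sum_{k=1}^K\hat E\xi^k$ satisfies
$$E\gamma^\top(\bar\xi-\xi^\circ)+E\sum_j\big((G\bar\xi+b)_j-\eta\big)^+\le\delta.$$

*Proof.* Write $\Gamma:=E\gamma^\top(\bar\xi-\xi^\circ)$. Unless indicated otherwise, sums over $k$ run from $1$ to $K$.

*Step 1: the plan.* Fix $i$ and omit it from the notation. Set $\hat d^0:=d^0$ and $F_0(\xi):=d^0\xi^2$. Since $\xi^{k-1}$ minimizes $F_{k-1}$ on $[-1,1]$,
$$F_{k-1}(\xi^k)\ge F_{k-1}(\xi^{k-1})+\hat d^{k-1}(\Delta\xi^k)^2.$$
Adding $F_k(\xi^k)-F_{k-1}(\xi^k)$ to both sides and rearranging gives
$$F_k(\xi^k)-F_{k-1}(\xi^{k-1})\ge(\gamma+\hat g^k)\xi^k-2\hat d^{k-1}\xi^{k-1}\Delta\xi^k+\hat d^k(\xi^k)^2-\hat d^{k-1}(\xi^{k-1})^2.$$
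We sum over $k$ and use $F_K(\xi^K)\le F_K(\xi^\circ)$ to obtain
$$\sum_k(\gamma+\hat g^k)(\xi^k-\xi^\circ)\le\hat d^K+2\sum_k\hat d^{k-1}\xi^{k-1}\Delta\xi^k.\tag{10}$$

Next, we sum (10) over $i$, take expectations, and replace the estimates by their means. Given $W$, the error $\hat g^k-g^k$ is centered and independent of $\xi^{k-1}$. Hence, its product with $\xi^k-\xi^\circ$ has the same mean as its product with $\Delta\xi^k$. We also have $E\sum_id_i^{k-1}\hat E(\Delta\xi_i^k)^2=\mathcal M_k$ and $d^k\le2d^{k-1}$. By the Cauchy–Schwarz inequality, replacing $\hat g$ costs at most $\sqrt{2\mathcal{NM}}$, and replacing $\hat d$ costs at most $2\sqrt{\mathcal{NM}}$. The total is at most $\frac12\mathcal M+6\mathcal N$.

The quantities $\hat E\xi_i^k$ and $\xi_i^\circ$ are $\mathcal F_{t(i)}$-measurable. The tower property and feasibility give
$$E\sum_ig_i^k(\hat E\xi_i^k-\xi_i^\circ)=\langle p^k,\,y^k-G\xi^\circ-b\rangle\ge\langle p^k,y^k\rangle.$$
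Similarly, the identity $2\xi^{k-1}\Delta\xi^k=(\xi^k)^2-(\xi^{k-1})^2-(\Delta\xi^k)^2$ turns the $k$th term of the last sum in (10) into $\langle p^{k-1},\Delta q^k\rangle-\mathcal M_k$. Since $E\sum_id_i^K\le m_K$, we conclude that
$$K\Gamma+\sum_k\langle p^k,y^k\rangle+\tfrac12\mathcal M\le m_K+\sum_k\langle p^{k-1},\Delta q^k\rangle+6\mathcal N.\tag{11}$$

*Step 2: the weights.* For $\rho\in(0,2]$, it holds that $\rho\ln\rho\ge\rho-1+\frac14(\rho-1)^2$. We apply this to $\rho^k$, pair with $p^{k-1}$, and use Lemma 2. Summing and dividing by $\theta$ gives
$$256(m_K-m_0)+64\mathcal P\le\sum_k\langle p^k,a^k\rangle+2\theta\mathcal V.\tag{12}$$

*Step 3: the cross terms.* By (8), $a^k-y^k=\Delta y^{k-1}-\Delta y^k-\Delta q^{k-1}$, where $\Delta y^0=\Delta q^0=0$. Summation by parts gives
$$\begin{aligned}\sum_k\langle p^k,a^k-y^k\rangle+\sum_k\langle p^{k-1},\Delta q^k\rangle
={}&\sum_{k=1}^{K-1}\Big(\langle\Delta p^{k+1},\Delta y^k-\Delta q^k\rangle-\langle\Delta p^k,\Delta q^k\rangle\Big)\\&-\langle p^K,\Delta y^K\rangle+\langle p^{K-1},\Delta q^K\rangle.\end{aligned}\tag{13}$$
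By (7), the $k$th summand on the right is at most $3\sqrt{2\mathcal P_{k+1}\mathcal M_k}+2\sqrt{\mathcal P_k\mathcal M_k}$. The last two terms total at most $4m_K$. Since $(3\sqrt2+2)^2<39$, the expression (13) is at most $\frac14\mathcal M+39\mathcal P+4m_K$.

*Step 4: absorbing the noise.* Add (11) and (12), insert the bound on (13), and apply Lemmas 2 and 3:
$$K\Gamma+251m_K+\tfrac14\mathcal M+25\mathcal P\le256m_0+6\mathcal N+2\theta\mathcal V\le262m_0+6\mathcal P+\tfrac14\mathcal M.$$
Since $m_0=\delta$ and $K\ge262$, it follows that $\Gamma+251m_K/K\le\delta$.

Let $\bar y:=G\bar\xi+b$. Lemma 2 and (7)–(8) give
$$\ln(p^K/\omega)\ge\theta\sum_ka^k=\theta\big(K\bar y-\Delta y^K-q^{K-1}\big)\ge\theta(K\bar y-3).$$
We have $251e^{-3\theta}\ge128$ and $\omega e^{\theta K\eta}\ge2$. Therefore,
$$\frac{251}Kp_j^K\ge\frac{e^{\theta K(\bar y_j-\eta)}}{\theta K}\ge(\bar y_j-\eta)^+.$$
Summing over $j$ and taking expectations completes the proof. ∎

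**Corollary 1 (Fixed threshold).** Let Assumption 1 hold with $L=\frac12$, and let $s\ge0$, $\eta\in(0,\frac12]$, and $\delta\in(0,1]$. There is a policy $\pi^s$, whose controls are each computed in time $(2N/\delta)^{O(1/\eta)}$, such that
$$E^{\pi^s}(Y_T-s-\eta)^+\le V_s(x)+2\delta.$$

*Proof.* By (6) and Lemma 4, the controls of $\bar\xi$ achieve $V_s(x)+\delta$. At time $t(i)$, let $\pi^s$ run $\mathsf{Plan}(i,W,K)$ independently $\lceil N^2/\delta^2\rceil$ times and apply the average of the resulting values of $\frac1K\sum_{k=1}^K\xi_i^k$. This control lies in $[-1,1]$ and differs from $\bar\xi_i$ by at most $\delta/N$ in mean absolute value. By (3), the expected change in $Y_T$ is at most $\delta$. Lemma 1 gives the running time. ∎

*Proof of Theorem 1.* Rescale so that $L=\frac12$, and set $\eta:=\varepsilon/12$ and $\delta:=\alpha\eta$. For each $s\in\{0,\eta,\dots,\lceil\bar c/\eta\rceil\eta\}$, estimate $E^{\pi^s}(Y_T-s-\eta)^+$ by its average $\hat e_s$ over simulated episodes. By Hoeffding's inequality, $O(\bar c^2\delta^{-2}\log(\bar c/(\eta\lambda)))$ episodes per threshold make all estimates accurate to $\delta$ with probability at least $1-\lambda$.

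Return $\hat V:=\min_s(s+\eta+\hat e_s/\alpha)$ and the policy $\pi$ that corresponds to a minimizer. The function $V_s$ is non-increasing in $s$, so restricting (4) to these thresholds loses at most $\eta$. On the event above, (1) and Corollary 1 give
$$V^*_{\alpha,T}(x)\le\mathrm{CVaR}_\alpha^\pi(Y_T)\le\hat V+\eta\le V^*_{\alpha,T}(x)+6\eta.$$
Since $6\eta=\varepsilon L$, the error bounds hold. The running time follows from Corollary 1. ∎

### B. Optimality of the Degree

One might hope for a running time of the form $f(\varepsilon)\Theta^{O(1)}$. The next result excludes this, even if all computation other than simulation is free.

**Theorem 2 (Lower bound).** For every $\varepsilon\in(0,\frac1{16}]$, there are $\kappa_\varepsilon>0$ and infinitely many $n$ for which the following holds for every $\alpha\in(0,1]$. Suppose that an algorithm estimates $V^*_{\alpha,T}(x)$ to within $\varepsilon$, with probability at least $\frac23$, for all systems of dimension $n$ and horizon $T\le1/(8\varepsilon)$ that satisfy Assumption 1 with $L=1$ and $\bar c=2$. Then, in the worst case, it makes at least
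$$\kappa_\varepsilon\,n^{\frac1{16\varepsilon}-1}$$
simulator calls.

The notation in this subsection is independent of Algorithm 1. Let $T:=\lfloor1/(8\varepsilon)\rfloor-1$. Fix a finite field $\mathbb F$ of order $f\ge16(T+1)$, and let $d$ be large. A *label* is an element of $\mathbb F^d\times\mathbb F$, so there are $q:=f^{d+1}$ labels. To each label $b=(a,a_0)$, we associate the set of labels
$$\mathcal H_b:=\{(z,\,a^\top z+a_0):z\in\mathbb F^d\}.$$
Each such set has $q/f$ elements, and two distinct sets share at most $R:=q/f^2$ elements.

**Definition 1 (Random labeled tree).** The tree has depth $T$, and every non-leaf node has $q^2$ children. The root has a prescribed label. A node with label $b$ draws a table of $R$ independent uniform labels. Each of its children independently selects a uniform position in the table. If the entry there is outside $\mathcal H_b$, then the child takes the entry as its label. Otherwise, the child takes a fresh uniform label from $\mathcal H_b$.

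The children of a node typically cover $\mathcal H_b$, and they cover only a small part of every other set $\mathcal H_{b'}$. Yet the labels of a few children look uniform. The next lemma, proved in the Appendix, shows that this concealment compounds across levels.

**Lemma 5 (The root label is hidden).** Suppose that an adaptive randomized algorithm reads at most $Q$ leaf labels. Changing the root label changes the law of its output by at most $Q(2/\sqrt R)^T$ in total variation.

*Proof of Theorem 2.* Fix a label $b^*$ and a labeled tree. We first define one subsystem. Its disturbances select a uniformly random path from the root to a leaf, one child index at a time. Let $b_t$ be the label of the node reached at depth $t$. The state and the control $U_t\in[0,1]^q$ are indexed by labels. Writing $\mathbf 1_b$ for a unit vector, we set
$$X_0=\mathbf 1-\mathbf 1_{b^*},\qquad X_t=U_{t-1}\quad(0<t<T),\qquad X_T=U_{T-1}-\mathbf 1_{b_T}.$$
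Let $(\Psi u)_b$ be the average of $u_j$ over $j\in\mathcal H_b$, and let $c(x,u):=\max_b((\Psi u)_b-x_b)^+$.

The full system consists of $J:=16(T+1)^2(4f)^T$ subsystems that follow independent paths in the same tree. Its stage cost is the largest subsystem cost. It has dimension $n=Jq$. After the controls are rescaled to $[-1,1]$, it satisfies Assumption 1 with $L=1$ and $\bar c=2$. A simulator call can be answered by reading $J$ leaf labels.

*Case 1: $b_0\ne b^*$.* In each subsystem, for $t<T$, let $U_t$ be the indicator of the set of labels of the current node's children. Let $U_T=0$. Then $X_t\ge0$ for all $t$, and $(X_t)_{b_t}=1$ for $t<T$. The children's labels lie in $\mathcal H_{b_t}$ or in the table, so $(\Psi U_t)_b\le2R/(q/f)=2/f$ for $b\ne b_t$. Thus, $Y_T\le2/f$ surely, and
$$V^*_{\alpha,T}(x)\le\frac1{8(T+1)}.\tag{14}$$

*Case 2: $b_0=b^*$.* Call the tree *balanced* if every non-leaf node, say with label $b$, has at least $q/4$ children with each label in $\mathcal H_b$. By the Chernoff bound, at least a fraction $1/(2f)$ of a node's table lies in $\mathcal H_b$, except with probability $e^{-R/(8f)}$. Given such a table, each label in $\mathcal H_b$ occurs at least $q/4$ times, except with probability $e^{-q/16}$. There are at most $Tq^{2T}$ non-leaf nodes, so the tree is balanced with probability tending to one as $d\to\infty$.

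Suppose that the tree is balanced, and fix any policy. Change the law of the path of one subsystem as follows: from a node with label $b$, choose $j$ uniformly in $\mathcal H_b$, and then choose a uniform child with label $j$. The density $\Lambda$ of the new law satisfies $E\Lambda=1$ and $\Lambda\le(4f)^T$. The stage costs of this subsystem satisfy
$$\sum_{t=0}^Tc(X_t,U_t)\ge\sum_{t=0}^T(\Psi U_t-X_t)_{b_t}\ge1+\sum_{t=0}^{T-1}\Big((\Psi U_t)_{b_t}-(U_t)_{b_{t+1}}\Big).$$
Under the new law, $b_{t+1}$ is uniform on $\mathcal H_{b_t}$ given $\mathcal F_t$ and the seed. Hence, the last sum has mean zero, and $E(\Lambda Y_T)\ge1/(T+1)$.

Let $\bar\Lambda$ be the average of the $J$ independent densities obtained in this way. Its variance is at most $(4f)^T/J$. Since $Y_T\le2$,
$$\mathrm{CVaR}_\alpha(Y_T)\ge EY_T\ge E(\bar\Lambda Y_T)-2E|\bar\Lambda-1|\ge\frac1{2(T+1)}.\tag{15}$$

Because $\varepsilon\le1/(8(T+1))$, an accurate estimate separates (14) from (15). For large $d$, the algorithm's output laws in the two cases therefore differ by at least $\frac14$ in total variation. By Lemma 5, the number of simulator calls is at least
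$$\frac1{4J}\Big(\frac n{4f^2J}\Big)^{T/2}.$$
Here, $f$ and $J$ depend only on $\varepsilon$, and $T/2\ge\frac1{16\varepsilon}-1$. ∎

### C. The Infinite Time Horizon

We return to the problem of [3], in which $Y_\infty:=\sup_{t\ge0}c(X_t,U_t)$ and $V^*_{\alpha,\infty}(x):=\inf_\pi\mathrm{CVaR}^\pi_\alpha(Y_\infty)$. Fix $\varepsilon\in(0,1]$.

**Assumption 2 (Stable time-invariant system).** The following hold.

1. $X_{t+1}=AX_t+BU_t+W_t$, where $A$ and $B$ are fixed and the $W_t$ are i.i.d. The stage cost $c$ is deterministic and time-invariant.
2. A compact set $S$ is invariant under all controls and disturbances. Assumption 1 holds with the same $L$ and $\bar c$ for every horizon and every $x\in S$.
3. An integer $H\ge1$ is given such that $|a^\top A^H(x-x')|\le\varepsilon L/8$ for all $x,x'\in S$ and every vector $a$ of state coefficients of an affine piece of $c$.

A settling time $H$ as in item 3 exists whenever the spectral radius of $A$ is less than one.

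**Definition 2 (Sustainable level).** The *sustainable level* $r_\infty$ is the infimum of those $s\ge0$ for which some policy achieves $Y_\infty\le s$ almost surely from some state in $S$.

This number does not depend on $x$ or $\alpha$. The next lemma is a version of the known link between probabilistic and robust invariance on infinite horizons [19].

**Lemma 6 (The sustainable level is unavoidable).** Let Assumption 2 hold. The infimum in Definition 2 is attained. Moreover, $Y_\infty\ge r_\infty$ almost surely for every policy and every initial state in $S$.

*Proof.* For $s\ge0$ and $(x,z)\in S\times[0,\bar c]$, let $J_0(x,z):=(z-s)^+$ and
$$J_{\tau+1}(x,z):=\min_uEJ_\tau\big(Ax+Bu+W_0,\max\{z,c(x,u)\}\big).$$
The control set is compact, the dynamics are continuous, the disturbance law is fixed, and $c$ is continuous, bounded, and non-negative. Under these conditions, [3, Theorems 1–2 and Corollary 1] state that $J_\tau$ increases to a lower semi-continuous function $J$, and that some policy attains $E(Y_\infty-s)^+=J(x,0)$ from each $x$.

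Fix any policy, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and the seed. Since $W_t$ is independent of $\mathcal G_t$, backward induction over $\tau$ steps gives $E[(Y_\infty-s)^+\mid\mathcal G_t]\ge J_\tau(X_t,0)$. Letting $\tau\to\infty$, we obtain
$$E[(Y_\infty-s)^+\mid\mathcal G_t]\ge J(X_t,0)\ge\phi(s):=\min_{x\in S}J(x,0).\tag{16}$$
The case $t=0$ shows that $\phi(s)$ is the minimum of $E(Y_\infty-s)^+$ over all states and policies. Thus, $\phi$ is non-increasing and 1-Lipschitz, and $r_\infty$ is its smallest zero. For $s<r_\infty$, martingale convergence in (16) gives $(Y_\infty-s)^+\ge\phi(s)>0$ almost surely. ∎

The case $t=0$ of (16) also shows that our policy class has the same optimal value as the class in [3].

**Theorem 3 (Infinite horizon).**

**a)** Let Assumption 2 hold. Let $x\in S$, $\alpha\in(0,1]$, $\lambda\in(0,\frac12]$, and a number $\hat r\in[r_\infty,\bar c]$ be given, and define $\Theta_\infty:=2nH\bar c/(\alpha\varepsilon L)$. A randomized algorithm with running time $\Theta_\infty^{O(1/\varepsilon)}\log(1/\lambda)$ returns a number $\hat V$ and a policy $\pi$. With probability at least $1-\lambda$, both $\hat V$ and $\mathrm{CVaR}^\pi_\alpha(Y_\infty)$ are within
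$$\varepsilon L+(\hat r-r_\infty)$$
of $V^*_{\alpha,\infty}(x)$. The control at time $t$ is computed in time $((t+1)\Theta_\infty)^{O(1/\varepsilon)}$.

**b)** Consider explicitly given systems that satisfy Assumption 2 with $A=B=0$, $H=1$, $L=\frac12$, $\bar c=1$, and disturbances that are uniform on a Boolean cube. It is NP-hard to distinguish the case in which $r_\infty=0$ and $V^*_{\alpha,\infty}\equiv0$ for all $\alpha$ from the case in which $V^*_{\alpha,\infty}\ge r_\infty\ge\frac1{20}$ for all $\alpha$.

*Proof.* For part **a)**, we interpolate slowly between finite-horizon policies, in the spirit of averaged fixed-horizon control [20]. Rescale so that $L=\frac12$. Set $\eta:=\varepsilon L/8$, $P:=\lceil H/\eta\rceil$, and $t_k:=H+kP$ for $k\ge0$. We construct control sequences $U^k$ as functions of the disturbances and seeds. Let $X^k$ be the trajectory that $U^k$ alone would generate from $x$.

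To define $U^0$ and $\hat V$, apply Theorem 1 with horizon $t_1$, stage cost $\max\{c,\hat r\}$, and error $\eta$. Let $\tilde V$ be the optimal value of this problem, and let $\tilde Y$ be its peak cost under $U^0$. We work on the event that this call succeeds. Lemma 6 gives
$$\tilde V\le V^*_{\alpha,\infty}(x)+\hat r-r_\infty.\tag{17}$$

For $k\ge1$, consider the problem with horizon $t_{k+1}$ and with the costs before time $H$ set to zero. By Lemma 6, some policy keeps the cost at most $r_\infty$ from some state. Applied from $x$, the same controls keep the cost at most $r_\infty+\eta$ from time $H$ onward, by item 3 of Assumption 2. Thus, $V_{\hat r+\eta}(x)=0$ for this problem. Corollary 1 with $\delta=\alpha\eta/(4k^2)$ gives controls $U^k$ whose excesses
$$\mathcal E_k:=\Big(\max_{H\le t\le t_{k+1}}c(X_t^k,U_t^k)-\hat r-2\eta\Big)^+$$
satisfy $E\sum_{k\ge1}\mathcal E_k\le\alpha\eta$. The algorithm does not need to know the sustaining state or policy.

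Let $\mu_t^k$ be the piecewise-linear function of $t$ that equals one at $t_k$, equals zero at every other $t_l$, and is constant on $[0,t_0]$. The policy $\pi$ applies
$$U_t:=\sum_k\mu_t^kU_t^k.$$
At most two terms are non-zero, and their indices are at most $t+1$. This gives the stated time per control.

Up to time $H$, the system follows $U^0$. Fix $t>H$, and freeze the weights at their time-$t$ values to form the comparison trajectory
$$(\bar X_\tau,\bar U_\tau):=\sum_k\mu_t^k(X_\tau^k,U_\tau^k),\qquad\tau\le t.$$
By linearity, this is a trajectory from $x$, so it remains in $S$. For $t-H\le\tau\le t$, we have $\|U_\tau-\bar U_\tau\|_\infty\le2H/P\le2\eta$. These control differences change the cost at time $t$ by at most $2\eta L=\eta$. The difference between the states at time $t-H$ changes it by at most $\eta$. By convexity of $c$,
$$c(X_t,U_t)\le\sum_k\mu_t^kc(X_t^k,U_t^k)+2\eta.$$
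Consequently, $Y_\infty\le\tilde Y+4\eta+\sum_k\mathcal E_k$, and
$$V^*_{\alpha,\infty}(x)\le\mathrm{CVaR}_\alpha^\pi(Y_\infty)\le\tilde V+6\eta.$$
Together with (17) and $|\hat V-\tilde V|\le\eta$, this proves part **a)**.

For part **b)**, we use Håstad's theorem [21]. It implies that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $\frac9{10}$ of the clauses. Given a formula, let $S$ be the Boolean cube of assignments, and let $X_{t+1}=W_t$ be uniform on $S$. Introduce a control $u_C\in[0,1]$ for each clause $C$, and let $\bar u$ be the average of these controls. Regarding each literal $\ell$ as an affine function of $x$, define
$$c(x,u):=\max\Big\{0,\ \bar u-\tfrac9{10},\ \max_C\max_{\ell\in C}\big(\ell(x)-u_C\big)\Big\}.$$
After the controls are rescaled, the gain is $\frac12$.

If no assignment satisfies more than $\frac9{10}$ of the clauses, then setting $u_C$ to the truth value of $C$ keeps the cost at zero. If the formula is satisfiable, then the state almost surely visits a satisfying assignment. There, $c\ge\max\{\bar u-\frac9{10},1-\bar u\}\ge\frac1{20}$ for every control. ∎

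## VI. Stormwater Example

Consider a linear model of $n$ connected tanks, $X_{t+1}=AX_t+BU_t+W_t$, with at most $n$ actuators. We use the overflow cost from [3], $c(x,u)=\max_i(x_i-k_i)^+$, where $k_i\ge0$. Suppose that $B\ne0$, that drainage gives $\|A\|_\infty\le a<1$, and that the runoff satisfies $\|W_t\|_\infty\le\bar w$. For initial states in $S=[-\bar c,\bar c]^n$, we may take
$$L=\frac{\|B\|_\infty}{1-a},\qquad\bar c=\frac{\|B\|_\infty+\bar w}{1-a},\qquad H=\Big\lceil\frac1{1-a}\ln\frac{16\bar c}{\varepsilon L}\Big\rceil.$$
None of these expressions involves the number of tanks or the horizon.

Theorem 1 applies to any such runoff model that can be simulated conditionally, including models with correlated storms. For i.i.d. runoff, Theorem 3 applies. If overflow can be prevented forever from at least one state, then $r_\infty=0$, and the infinite-horizon scheme needs no further information. The two-tank model used in [2], [3] is nonlinear and is not covered by our results.

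## VII. Conclusions

For linear systems under Assumption 1, finite-horizon CVaR safety analysis at accuracy $\varepsilon L$ has polynomial complexity, and the optimal degree is of order $1/\varepsilon$. Under Assumption 2, the additional difficulty of the infinite horizon lies in a single NP-hard scalar. The constant in the exponent of our bound exceeds $10^4$, so Algorithm 1 is not practical as stated, and we have not tested it numerically. Reducing this constant and treating nonlinear discharge laws remain open.

## Appendix

*Proof of Lemma 3.* Fix $i$, the observed history, the round $k$, and one of the two signs. For a function $\varphi$ of a row and a path, define
$$\mu_l(\varphi):=E\Big[\sum_j(\pm G_{ji})^+p_j^l\,\varphi(j,W)\ \Big|\ \mathcal F_{t(i)}\Big].$$
Let $Z:=\mu_k(1)$, $f_l:=p^k/p^l$, and $Z_l:=\nu_l(f_l)$. If $\nu_0=0$, we set all later measures to zero. Note that $\mu_l(f_l)=Z$ for every $l$.

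The mean of $\nu_0(\varphi)$ is $\mu_0(\varphi)$. Given the earlier steps, the mean of $\nu_l(\varphi)$ is $\nu_{l-1}(\rho^l\varphi)$. Hence, $Z_0,\dots,Z_k$ is a martingale with mean $Z$, and $Z_k$ is the output of the filter. This proves the formulas for the means.

Each simulated path contributes at most $\tau:=\omega N2^k/(16^kI)=m_08^{-k}/I$ to $Z_0$. By independence, for $\varphi\ge0$,
$$\operatorname{Var}Z_0\le\tau Z,\qquad\hat E[Z_0\nu_0(\varphi)]\le(Z+\tau)\mu_0(\varphi).$$

Consider step $l\ge1$, and write $h:=k-l+1$. By Lemma 2, $2^{-h}\le f_{l-1}\le2^h$, and hence $|\nu_{l-1}|\le2^hZ_{l-1}$. We separate pairs of distinct draws from pairs of equal draws. The conditional mean of $Z_l\nu_l(\varphi)$ is then at most
$$Z_{l-1}\nu_{l-1}(\rho^l\varphi)+16^{-h}|\nu_{l-1}|\,\nu_{l-1}\big(2(\rho^l)^2f_l\varphi\big)\le(1+2\cdot4^{-h})\,Z_{l-1}\nu_{l-1}(\rho^l\varphi),$$
where we used $\rho^lf_l=f_{l-1}$. Since $\prod_{h\ge1}(1+2\cdot4^{-h})\le e^{2/3}<2$, induction gives
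$$\hat E[Z_l\nu_l(\varphi)]\le2(Z+\tau)\mu_l(\varphi),\qquad0\le l\le k.\tag{18}$$

Define $\psi_l:=\hat E(\hat\rho^lf_l-1)^2=(f_{l-1}-1)^2+f_l^2\operatorname{Var}\hat\rho^l$. The conditional variance of $Z_l$ is at most
$$16^{-h}|\nu_{l-1}|\,\nu_{l-1}(\psi_l)\le8^{-h}Z_{l-1}\nu_{l-1}(\psi_l).$$
Let $\Sigma:=\sum_{l=1}^k8^{-h}\mu_{l-1}(\psi_l)$. We have $\psi_l\le2f_{l-1}^2+1\le3\cdot2^hf_{l-1}$, so $\Sigma\le Z$. Orthogonality of martingale increments and (18) give
$$\operatorname{Var}Z_k\le\tau Z+2(Z+\tau)\Sigma\le Z(3\tau+2\Sigma).$$

For either sign, $Z\le d_i^k$. We add the bounds for the two signs, sum over $i$, take expectations, and use (5):
$$E\sum_i\frac{\sigma_{i,k}^2}{d_i^k}\le6m_08^{-k}+2\sum_{l=1}^k8^{-h}\langle p^{l-1},\psi_l\rangle.\tag{19}$$
Now, $p^k-p^{l-1}=\sum_{r=l}^kp^{r-1}(\rho^r-1)$. This sum has $h$ terms, and $p^{r-1}\le2^{h-1}p^{l-1}$ in each of them. The Cauchy–Schwarz inequality and Lemma 2 give
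$$\langle p^{l-1},\psi_l\rangle\le h\,2^{h-1}\sum_{r=l}^k\mathcal P_r+5\cdot4^{h-1}\theta^2\mathcal V_l.$$
We insert this into (19) and sum over $k$. For fixed $h$, each $\mathcal P_r$ occurs at most $h$ times, and each $\mathcal V_l$ occurs at most once. Therefore,
$$\mathcal N\le\tfrac67m_0+\mathcal P\sum_{h\ge1}h^24^{-h}+\tfrac52\theta^2\mathcal V\sum_{h\ge1}2^{-h}.$$
The two series equal $20/27$ and $1$. ∎

*Proof of Lemma 5.* By induction on the depth $h$, we construct a machine that answers leaf queries with the joint law in Definition 1. The machine holds the root label $b$ in an envelope, and its behavior does not depend on $b$ until it opens the envelope. For every querying strategy with a bounded number of queries, it will satisfy
$$P(\text{the envelope is opened})\le(2/\sqrt R)^h\,E(\text{number of queries}).\tag{20}$$
The lemma follows because the runs for two root labels can be coupled to agree until the envelope is opened.

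For $h=0$, the machine opens the envelope at the first query. For $h\ge1$, it runs one machine of depth $h-1$ for each child and forwards each query to the appropriate child. It generates a child's label only when that child opens its own envelope. To do so, it draws a uniform table position.

- If the position is new, then the machine fills it with a uniform label and gives that label to the child.
- If the position was drawn before, then the machine opens its envelope and applies the rule in Definition 1 to the stored entry.

Under both this procedure and Definition 1, the successive labels issued from one position have the following law, independently across positions. With probability $1/f$, they are independent and uniform on $\mathcal H_b$. Otherwise, they all equal one uniform label outside $\mathcal H_b$. The children's labels are i.i.d. given the table, and a child's behavior before opening does not depend on its label. Thus, deferring the draws leaves the law of the answers unchanged.

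To prove (20), we may stop the strategy once the envelope is opened. Let $\nu$ be the number of children that open their envelopes. Apply the induction hypothesis to each child up to its opening, regarding everything else as its querying strategy. Summing over the children gives
$$E\nu\le(2/\sqrt R)^{h-1}E(\text{number of queries}).$$
Given the past, the $i$th position drawn repeats an earlier one with probability at most $i/R$. Hence, the envelope is opened with probability at most
$$P(\nu>\sqrt R)+\sum_{i\le\sqrt R}\frac iR\,P(\nu\ge i)\le\frac{2E\nu}{\sqrt R}.$$
This proves (20). ∎
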